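# An Elementary Convergence Proof for Kernel-based On-policy Evaluation in Markov Decision Processes with Continuous States and Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Using second moments and Riemann sums, we give a short, self-contained proof of the main convergence theorem of Ma & Powell (2010): kernel smoothing along one trajectory of a positive Harris chain recovers the policy value function in expected sup norm. The proof needs no functional limit theorem, chaining, exponential inequality or regeneration. It also allows smaller bandwidths and any initial distribution.

## 1 Introduction

We study the estimation of a policy value function from a single trajectory when states and actions are continuous vectors. Kernel smoothing replaces the expectation in Bellman's equation by a weighted average over nearby observed transitions. The analysis must control this average at all states at once, although the observations are dependent and the bandwidth shrinks.

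Our aim is a simple proof of theorem 4.1 of Ma & Powell (2010), which states that the resulting estimate converges in the mean, uniformly in the state. Cut the state space into cells, and record for each cell the centered number of visits and the sum of the temporal differences. The squares of all these numbers add up to $O(m)$ in expectation, where $m$ is the sample size, *whatever the partition*. One application of Markov's inequality therefore controls every cell. The kernel enters only afterwards, through a deterministic comparison of upper and lower Riemann sums.

Ma & Powell (2010) introduces several auxiliary random operators and splits the error into four terms. Its proof draws on a functional central limit theorem modeled on Ormoneit & Sen (2002) and on two maximal inequalities from Rust (1997). Those sources treat independent samples, so their use along a trajectory requires a further argument about dependence. The proof below uses none of these tools and treats the dependence in full.

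Wang & Chan (2014) proves uniform convergence of kernel regression for scalar Harris chains and globally Lipschitz kernels, using a covering argument, an exponential martingale inequality and the split chain. Azaïs et al. (2018) treats kernel density estimates by regeneration and empirical process theory, under a moment condition on return times. Hansen (2008) assumes a mixing rate and bounded joint densities. These heavier methods give rates, or admit smaller bandwidths than ours. Wang (2026) analyzes a related single-trajectory algorithm at a fixed bandwidth, assuming uniform ergodicity.

The individual ingredients of our proof are classical. The reduction to a one-step error by contraction is the one used by Ma & Powell, and the separation of martingale noise from bias is standard, as in Wang & Chan (2014). Approximating a kernel by step functions comes from density estimation (Bertrand-Retali (1978), Devroye & Wagner (1980)). Parzen (1962) and Bierens (1983) obtain uniform consistency from second moments by a different device, Fourier inversion. Lemma 2.1 is known in substance, and we prove it directly. The contribution is the short route to the theorem through the partition bound of lemma 3.1.

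Section 2 fixes the setting and proves the one fact about Markov chains that we need. Section 3 proves the theorem. Section 4 comments on the continuity built into the model, and section 5 concludes.

## 2 Mathematical preliminaries

The policy $\pi$ and the discount factor $\gamma\in(0,1)$ are fixed throughout. All sets and functions are Borel, and the probability space is complete. We write $\|\cdot\|_\infty$ for the sup norm and $\operatorname{osc} f=\sup f-\inf f$.

### 2.1 Post-decision states and the Bellman operator

Under $\pi$, the post-decision states form a Markov chain $X_0,X_1,\ldots$ with transition kernel $P$ on a compact set $\mathcal X\subset\mathbb R^d$. A transition from $x$ to $y$ earns a bounded contribution $C^\pi(x,y)$. The value function $V^\pi$ is the unique bounded fixed point of the $\gamma$-contraction

$$M^\pi V(x)=\int_{\mathcal X}P(x,dy)\big(C^\pi(x,y)+\gamma V(y)\big).$$

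Ma & Powell make the following property part of the definition of the Bellman operators (their definitions 2.1 and 2.2). Their proof of theorem 4.1 uses it in the stronger form that $M^\pi V$ is Lipschitz whenever $V$ is.

**Assumption 2.1 (Standing continuity)** *The operator $M^\pi$ maps continuous functions to continuous functions.*

It follows that $V^\pi$ is continuous, being the uniform limit of $(M^\pi)^n0$. It also follows that $P$ is *Feller*: the function $Pf=(M^\pi f-M^\pi0)/\gamma$ is continuous whenever $f$ is.

### 2.2 Markov chains on a compact state space

**Definition 2.1 (Positive Harris chain)** *The chain is positive Harris if it has an invariant probability measure $\mu$ and there is a nonzero measure $\psi$ such that, from every initial state, each set of positive $\psi$-measure is almost surely visited infinitely often.*

The next lemma says that expected visit counts stay within a constant of their stationary values. Its proof combines a Baire category argument (see Meyn & Tweedie (1993), chapter 6), the contraction estimate of Dobrushin (1956), and the solution of Poisson's equation through a resolvent (see Glynn & Meyn (1996)).

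**Lemma 2.1 (Expected visit counts)** *Suppose the chain is positive Harris and Feller, and $\mu$ gives positive mass to every nonempty open subset of $\mathcal X$. There is a constant $H$ such that, for all $n$, $x$ and $A$,*

$$\Big|\sum_{j=0}^{n-1}\big(P^j(x,A)-\mu(A)\big)\Big|\le H. \tag{1}$$

**Proof:**

Let $G=\sum_{j\ge0}2^{-j-1}P^j$. This Markov kernel is Feller, preserves $\mu$, and satisfies $(I-P)G=I-G$. By the Feller property, $G(\cdot,A)$ is upper semicontinuous for closed $A$ and lower semicontinuous for open $A$.

*Step 1: $\mu\ll G(x,\cdot)$ for every $x$.* Suppose $G(x,A)=0$, and let $Z=\{y:G(y,A)=0\}$ be the set of states from which $A$ is almost surely never visited. Started at $x$, the chain never leaves $Z$, so $\psi(Z^c)=0$ and $\psi(Z)>0$. Hence the stationary chain almost surely enters $Z$ and avoids $A$ from then on. Thus $\mu(A)=\mathbb P_\mu(X_n\in A)\to0$, that is, $\mu(A)=0$.

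*Step 2: $G^2$ contracts oscillations.* By step 1,

$$a(x)=\inf\{G(x,A):\mu(A)>1/3\}$$

is positive for every $x$. By inner regularity of $\mu$, the infimum may be restricted to closed $A$, so $a$ is upper semicontinuous. The closed sets $\{a\ge1/q\}$, $q=1,2,\ldots$, cover $\mathcal X$. By Baire's theorem, one of them contains a nonempty open set $U$.

The function $G(\cdot,U)$ is lower semicontinuous, and positive by step 1, so it has a positive minimum. Hence, for some $\delta\in(0,1)$ and all $x$,

$$G^2(x,A)\ge G(x,U)/q\ge\delta\qquad\text{whenever }\mu(A)>1/3.$$

For any set $A$, this applies to $A$ or to its complement, so $|G^2(x,A)-G^2(y,A)|\le1-\delta$ for all $x,y$. Integrating over the level sets of a bounded function $f$ gives $\operatorname{osc}G^2f\le(1-\delta)\operatorname{osc}f$.

*Step 3: the sum telescopes.* Let $f=1_A-\mu(A)$. Each $G^jf$ has $\mu$-mean zero, so

$$\|G^jf\|_\infty\le\operatorname{osc}G^jf\le(1-\delta)^{\lfloor j/2\rfloor}.$$

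Therefore $g=\sum_{j\ge0}G^{j+1}f$ satisfies $\|g\|_\infty\le2/\delta$ and $(I-P)g=\sum_{j\ge0}(I-G)G^jf=f$. The sum in (1) equals $g(x)-P^ng(x)$, so we may take $H=4/\delta$. ∎

## 3 Policy evaluation with kernel smoothing

Given a trajectory $X_0,\ldots,X_m$, a kernel function $K$ and a bandwidth $b>0$, put

$$w_x(y)=K\Big(\frac{\|y-x\|}{b}\Big),\qquad k(X_i,x)=\frac{w_x(X_i)}{\sum_{j=0}^{m-1}w_x(X_j)}.$$

Where the denominator vanishes, use any probability weights, for instance $1/m$. The empirical Bellman operator

$$\hat M_m^\pi V(x)=\sum_{i=0}^{m-1}k(X_i,x)\big(C^\pi(X_i,X_{i+1})+\gamma V(X_{i+1})\big)$$

is a $\gamma$-contraction, since the weights are nonnegative and sum to one. Its fixed point $\hat V_m^\pi$ is the estimate defined by equations (14) and (16) of Ma & Powell. The following conditions are those of their assumption 4.1.

**Assumption 3.1**

*a. The state space is $\mathcal X=[0,1]^d$.*

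*b. The contribution function $C^\pi$ is Lipschitz.*

*c. The kernel $K$ is nonnegative and Lipschitz on $[0,1]$, vanishes on $(1,\infty)$, and satisfies $\int_0^1K(t)\,dt=1$.*

*d. The invariant measure $\mu$ has a Lebesgue density with values in $[\underline c,\bar c]$, where $0<\underline c\le\bar c<\infty$.*

**Remark:** The kernel may vanish at $0$ and may jump at $1$. From part b we use only that $C^\pi$ is bounded.

Throughout this section, assumptions 2.1 and 3.1 hold and the chain is positive Harris, so lemma 2.1 applies. The initial distribution is arbitrary. Define the temporal differences

$$\xi_i=C^\pi(X_i,X_{i+1})+\gamma V^\pi(X_{i+1})-V^\pi(X_i).$$

Bellman's equation says that $\mathbb E[\xi_i\mid X_0,\ldots,X_i]=0$. Both $V^\pi$ and $\hat V_m^\pi$ are linear in $C^\pi$, so we may rescale $C^\pi$ to have $|\xi_i|\le1$. For a set $A$, let

$$N_A=\sum_{i=0}^{m-1}1_A(X_i),\qquad S_A=\sum_{i=0}^{m-1}1_A(X_i)\,\xi_i.$$

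We need two lemmas. The first does not involve the kernel, and the second does not involve the trajectory.

**Lemma 3.1 (Partition bound)** *For every partition of $\mathcal X$ into finitely many cells $A$,*

$$\mathbb E\sum_A\Big[\big(N_A-m\mu(A)\big)^2+S_A^2\Big]\le(4H+1)\,m.$$

**Proof:**

The terms of $S_A$ are martingale differences, hence orthogonal, so $\sum_A\mathbb ES_A^2=\sum_i\mathbb E\xi_i^2\le m$.

Let $f_A=1_A-\mu(A)$. Expanding the square, conditioning on $X_i$ and applying (1), we get

$$\mathbb E\big(N_A-m\mu(A)\big)^2\le2\sum_{i=0}^{m-1}\mathbb E\Big[f_A(X_i)\sum_{j=i}^{m-1}f_A(X_j)\Big]\le2H\sum_{i=0}^{m-1}\mathbb E|f_A(X_i)|.$$

Since $\sum_A|f_A|\le2$, the sum over $A$ is at most $4Hm$. ∎

Given a partition and a state $x$, let $l_A$ and $u_A$ be the infimum and supremum of $w_x$ on the cell $A$. The lower Riemann sum and its gap to the upper sum are

$$L(x)=\sum_Al_A\,\mu(A),\qquad\Delta(x)=\sum_A(u_A-l_A)\,\mu(A).$$

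**Lemma 3.2 (Riemann sums)** *For every $\epsilon>0$ there is $r>0$ with the following property. If $b\le1/2$ and all cells have diameter less than $rb$, then $L(x)>0$ and $\Delta(x)\le\epsilon L(x)$ for all $x\in\mathcal X$.*

**Proof:**

Let $\kappa(z)=K(\|z\|)$ for $z\in\mathbb R^d$, and let $o_r(z)$ be the oscillation of $\kappa$ on the open ball of radius $r$ about $z$. The function $\kappa$ is bounded, compactly supported and continuous off the unit sphere. By dominated convergence, $\int o_r\to0$ as $r\to0$.

For $y\in A$ we have $u_A-l_A\le o_r((y-x)/b)$. Also, since $b\le1/2$, the cube contains one of the $2^d$ orthants of the ball of radius $b$ about $x$. These two facts give

$$\Delta(x)\le\bar c\,b^d\int o_r,\qquad L(x)+\Delta(x)\ge\int w_x\,d\mu\ge\underline c\,2^{-d}b^d\int\kappa>0.$$

Hence $\Delta/(L+\Delta)\le\epsilon/(1+\epsilon)$ once $r$ is small enough, independently of $x$ and $b$. ∎

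We can now prove the main result. Theorem 4.1 of Ma & Powell is the case in which $X_0\sim\mu$ and the bandwidth satisfies the stronger condition $b^{d+1}\sqrt m\to\infty$.

**Theorem 3.1 (Mean convergence of kernel policy evaluation)** *Let the chain be positive Harris, and let assumptions 2.1 and 3.1 hold. If $b=b(m)$ satisfies $b\to0$ and $b^d\sqrt m\to\infty$, then for every initial distribution*

$$\lim_{m\to\infty}\mathbb E\|\hat V_m^\pi-V^\pi\|_\infty=0.$$

**Proof:**

Since $\hat M_m^\pi$ is a $\gamma$-contraction with fixed point $\hat V_m^\pi$,

$$(1-\gamma)\|\hat V_m^\pi-V^\pi\|_\infty\le\|\hat M_m^\pi V^\pi-V^\pi\|_\infty. \tag{2}$$

By the definition of $\xi_i$,

$$\hat M_m^\pi V^\pi(x)-V^\pi(x)=\sum_ik(X_i,x)\,\xi_i+\sum_ik(X_i,x)\big(V^\pi(X_i)-V^\pi(x)\big). \tag{3}$$

Fix $\epsilon\in(0,1/2)$, take $r$ from lemma 3.2, and let $m$ be large enough that $b\le1/2$. Divide $\mathcal X$ into $n^d$ cubes of side $1/n$, where $n=\lfloor\sqrt d/(rb)\rfloor+1$. Each cell has diameter less than $rb$ and $\mu$-measure at least $\underline c\,n^{-d}$. Let $\Omega_m$ be the event that

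$$|N_A-m\mu(A)|\le\epsilon m\mu(A)\quad\text{and}\quad|S_A|\le\epsilon m\mu(A)\qquad\text{for every cell }A.$$

Outside $\Omega_m$, the sum in lemma 3.1 exceeds $(\epsilon m\underline c\,n^{-d})^2$. Markov's inequality gives

$$\mathbb P(\Omega_m^c)\le\frac{(4H+1)\,n^{2d}}{\epsilon^2\underline c^2\,m}=O\Big(\frac1{mb^{2d}}\Big)\to0. \tag{4}$$

On $\Omega_m$, compare $w_x$ with $l_A$ on each cell. For every $x\in\mathcal X$, lemma 3.2 gives

$$\sum_iw_x(X_i)\ge\sum_Al_AN_A\ge\tfrac12mL(x)>0$$

and

$$\Big|\sum_iw_x(X_i)\,\xi_i\Big|\le\sum_Al_A|S_A|+\sum_A(u_A-l_A)N_A\le\epsilon mL(x)+2m\Delta(x)\le3\epsilon mL(x).$$

So on $\Omega_m$ the first sum in (3) is at most $6\epsilon$ in absolute value. Only points within distance $b$ of $x$ carry weight, so the second is at most $\omega(b)$ in absolute value, where $\omega$ is the modulus of continuity of $V^\pi$.

Outside $\Omega_m$, the expression (3) is bounded by $1+2\|V^\pi\|_\infty$. By (2),

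$$(1-\gamma)\,\mathbb E\|\hat V_m^\pi-V^\pi\|_\infty\le6\epsilon+\omega(b)+\big(1+2\|V^\pi\|_\infty\big)\,\mathbb P(\Omega_m^c).$$

The last two terms tend to $0$, by uniform continuity of $V^\pi$ and by (4). Since $\epsilon$ is arbitrary, the theorem follows. ∎

The fixed point need not be computed exactly.

**Corollary 3.1 (Truncated evaluation)** *Under the hypotheses of theorem 3.1, $\mathbb E\|(\hat M_m^\pi)^{j_m}0-V^\pi\|_\infty\to0$ for any integers $j_m\to\infty$.*

**Proof:**

By contraction, $\|(\hat M_m^\pi)^j0-\hat V_m^\pi\|_\infty\le\gamma^j\|C^\pi\|_\infty/(1-\gamma)$. Apply theorem 3.1 and the triangle inequality. ∎

## 4 The standing continuity property

The proof is complete. We add two remarks on how assumption 2.1 relates to the original formulation.

**Remark (Continuity cannot be dropped):** Take pre-decision states $(z,w)\in[0,1]^2$ and decisions $u\in[0,1]$. Let the contribution and the post-decision state both equal $u$, and let the next pre-decision state be $(u,W)$ with $W$ uniform on $[0,1]$.

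Under the policy $\pi_0(z,w)=w$, the stationary post-decision states are independent and uniform, and $V^{\pi_0}\equiv1/(2(1-\gamma))$. Let $\pi$ agree with $\pi_0$ except that $\pi(0,w)=1$. Its chain is positive Harris, and assumptions 2.1, 2.2 and 4.1 of Ma & Powell hold, with $C^\pi(x,y)=y$. The two stationary trajectories have the same law, so $\hat V_m^\pi$ converges to $V^{\pi_0}$ by theorem 3.1. However, $V^\pi(0)=V^{\pi_0}(0)+1/2$. The continuity in their definition of $M^\pi$ is therefore an essential part of their theorem.

**Remark (Continuity before the decision suffices):** Ma & Powell first define $M^\pi$ on pre-decision states, and later keep the notation for post-decision states. Theorem 3.1 also holds if only the pre-decision operator is known to preserve continuity. Assumption 2.1 was used only to obtain the continuity of $V^\pi$ and the bound (1), and both can be recovered.

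Let $R(x,\cdot)$ be the law of the pre-decision state that follows $x$. This kernel is Feller, because the transition functions and the noise density of their model are continuous. Let $\sigma$ send a pre-decision state to its post-decision state under $\pi$. As in section 2.1, the pre-decision kernel $P'(y,\cdot)=R(\sigma(y),\cdot)$ is Feller and its value function $V'$ is continuous. Hence $V^\pi=RV'$ is continuous.

The measure $\nu=\mu R$ is invariant for $P'$ and has compact support $\mathcal Y$. The set $\{x:R(x,\mathcal Y)=1\}$ is closed and has full $\mu$-measure, so it is the whole cube. Thus $P'$ restricts to $\mathcal Y$. Its resolvent satisfies $G'(y,\cdot)\ge\frac12(GR)(\sigma(y),\cdot)$. Step 1 of lemma 2.1, which uses no continuity, then gives $\nu\ll G'(y,\cdot)$. Steps 2 and 3 give (1) for $P'$ and $\nu$ on $\mathcal Y$, with some constant $H'$. Finally,

$$P^{j+1}(x,A)-\mu(A)=\int_{\mathcal Y}R(x,dy)\Big((P')^j(y,\sigma^{-1}A)-\nu(\sigma^{-1}A)\Big),$$

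so (1) holds for $P$ with $H=H'+1$.

## 5 Conclusion

We have proved the convergence in the mean of kernel-based on-policy evaluation from one second-moment bound over a partition and a comparison of Riemann sums. The result contains theorem 4.1 of Ma & Powell (2010) and can replace it in their analysis of approximate policy iteration. The constant $H$ comes from a compactness argument, and we make no claim that it is uniform in the policy. Conditions that bound $H$ and the modulus of continuity of $V^\pi$ over a class of policies would turn the same proof into an explicit sample size for each evaluation step.
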